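# Submodular Minimization and Quadratic Optimization over Base Polyhedra in Õ(n/ε^{4/3}) Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Many problems in machine learning ask for a minimizer of a submodular function or for the minimum norm point of its base polyhedron. For a function given only by an evaluation oracle, the known methods with nearly linear dependence on the number $n$ of elements are subgradient methods, whose cost grows as $1/\varepsilon^2$. We show that this rate can be beaten without any structural assumption. For a submodular function with values in $[-1,1]$, a randomized algorithm finds an $\varepsilon$-approximate minimizer with $\tilde O(n/\varepsilon^{4/3})$ evaluations and arithmetic operations. The same bound holds for approximating the minimum norm base in the $\ell_1$ norm. An integer-valued function bounded by $M$ is therefore minimized exactly with $\tilde O(nM^{4/3})$ evaluations and operations, improving on $\tilde O(nM^2)$. If each element has few distinct marginal values, the bound becomes $\tilde O(n/\varepsilon)$. The algorithm runs a billiard in the sublevel sets of the Lovász extension, and its analysis combines a volume argument with an inequality for monotone trajectories.

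## 1 Introduction

Submodular function minimization underlies many methods for clustering, segmentation and feature selection [4]. Its continuous counterpart is the minimization of a separable quadratic function over the base polyhedron. The solution of the latter problem gives the proximal operators used in structured sparse learning [4] and the dense subgraphs of a network [18].

For a general function on $n$ elements, the cutting plane method of Lee, Sidford and Wong [15] finds an exact minimizer in $\tilde O(n^2\mathrm{EO}+n^3)$ time, where EO is the cost of one evaluation. Ene and Nguyen [11] recently attained this bound in strongly polynomial time. For large $n$, one would like to trade accuracy for a nearly linear running time. Suppose that the values lie in $[-1,1]$ and that an additive error $\varepsilon$ is allowed. Chakrabarty, Lee, Sidford and Wong [7] obtained $\tilde O(n^{5/3}\varepsilon^{-2}\,\mathrm{EO})$ time, and Axelrod, Liu and Sidford [2] improved this to $\tilde O(n\varepsilon^{-2}\,\mathrm{EO})$. To our knowledge this has remained the best bound of its kind. Both algorithms apply stochastic subgradient descent to the Lovász extension, and they inherit the factor $\varepsilon^{-2}$ of nonsmooth convex optimization.

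Better rates have relied on structure. Nagano and Kawahara [17] reduced the quadratic problem to maximum flow for functions represented by directed graphs. Stobbe and Krause [20] obtained a $1/\varepsilon$ rate for sums of concave functions of modular functions by smoothing the summands. Other fast methods for sums require an optimization oracle for each summand [3, 10]. An evaluation oracle provides neither a graph, nor an explicit smoothing, nor such a decomposition.

In this paper we accelerate the general problem. We find an $\varepsilon$-approximate minimizer of an arbitrary submodular function with values in $[-1,1]$ in
$$\tilde O\big(n\,\varepsilon^{-4/3}\,\mathrm{EO}\big)$$
time (Theorem 10). Within the same time we approximate the minimum norm base to error $\varepsilon$ in the $\ell_1$ norm (Theorem 11). For integer values bounded by $M$, exact minimization takes $\tilde O(nM^{4/3}\,\mathrm{EO})$ time, in place of the $\tilde O(nM^2\,\mathrm{EO})$ of [2]. If the marginal value of each element takes at most $D$ values along any chain, the approximation bounds become $\tilde O(nD\varepsilon^{-1}\,\mathrm{EO})$. Our bounds are polynomial in $1/\varepsilon$, so they do not supersede [11, 15] at very high accuracy.

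The algorithm is not a descent method. It repeatedly raises one coordinate until the Lovász extension returns to slightly more than its former value. These moves expand volume, so the coordinates must spread apart. Because coordinates only increase, submodularity shows that the Lovász extension stays small whenever a set of negative value exists. A point with a large spread and a small value has a good level set.

Several ingredients come from Monte Carlo simulation. Reflecting a coordinate at constant energy is overrelaxation [8]. Moving coordinates in one direction and handing the motion from one to another is the event-chain method [5, 16]. We preserve a measure exactly under noisy estimates in the manner of pseudo-marginal methods [1], and the exponent $4/3$ reflects the randomized quadrature rate for monotone functions [19]. Binary search over the prefixes of an ordering was used in [2, 7]. Our contribution is to turn such a dynamics into a minimization algorithm, with an analysis that needs no mixing bound.

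Section 2 states the problems. Section 3 defines and analyzes the billiard, and Section 4 lists applications. Section 5 reduces the quadratic problem to approximate minimization. Section 6 proves the running time bounds, and Section 7 concludes. The error estimate for a single move is proved in the appendix.

## 2 Submodular functions and convex optimization problems

We recall the facts that we need. Proofs of the standard ones can be found in [4, 12].

### 2.1 Base polyhedra and the Lovász extension

Let $V=\{1,\dots,n\}$. A function $f:2^V\to\mathbb R$ is *submodular* if $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y\subseteq V$. Equivalently, the marginal value $f(i\mid X)=f(X\cup\{i\})-f(X)$ is nonincreasing in $X\subseteq V\setminus\{i\}$. We assume $f(\varnothing)=0$. We write $y(X)=\sum_{i\in X}y_i$ and $t^\pm=\max\{\pm t,0\}$.

**Base polyhedron.** The *bases* of $f$ are the points of
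$$\mathrm B(f)=\{y\in\mathbb R^V:\ y(X)\le f(X)\ (\forall X\subseteq V),\ y(V)=f(V)\}.$$
Each ordering of $V$ gives a *greedy base*, whose $i$th coordinate is the marginal value of $i$ with respect to its predecessors. We measure the size of $f$ by
$$M(f)=\max_{y\in\mathrm B(f)}\|y\|_1 .$$
If $X$ is the set of positive coordinates of a base $y$, then $\|y\|_1=2y(X)-f(V)$. Also, every value $f(X)$ equals $y(X)$ for some greedy base $y$. Hence $\max|f|\le M(f)\le3\max|f|$.

This size is easy to estimate. Take a greedy base $y$. The function $f-y$ is nonnegative and submodular, so the deterministic double greedy algorithm [6] finds, with $O(n)$ evaluations, a set whose value $v$ is at least $\frac13\max(f-y)$. We have $M(f)\le\|y\|_1+2\max(f-y)$. Moreover, $v\le\frac12\|y'-y\|_1\le M(f)$ for some base $y'$. Taking $\hat M=\|y\|_1+6v$ gives the following.

**Lemma 1.** *A number $\hat M$ with $M(f)\le\hat M\le7M(f)$ can be computed with $O(n)$ evaluations.*

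**Minors.** An ordered partition of $V$ defines, for each block $A$, the submodular function $f^A(X)=f(P\cup X)-f(P)$ on $2^A$, where $P$ is the union of the earlier blocks. Concatenating one base of each $f^A$ gives a base of $f$. Therefore
$$\sum_A M(f^A)\le M(f).\tag{1}$$

**Lovász extension.** For a submodular function $h$ with $h(\varnothing)=h(V)=0$, the *Lovász extension* is the convex function
$$\hat h(x)=\int_{-\infty}^{\infty}h(\{j:x_j>\ell\})\,d\ell .\tag{2}$$
It is unchanged when a constant is added to all coordinates. If the coordinates of $x$ are distinct, its gradient is the greedy base $g(x)$ with $g_i(x)=h(i\mid\{j:x_j>x_i\})$.

### 2.2 The optimization problems

A set $X$ is an *$s$-minimizer* of $f$ if $f(X)\le\min f+s$. Our first problem is to find an $\varepsilon M(f)$-minimizer. The second is to approximate, for a positive vector $b$, the optimal solution $y^*$ of
$$\min_{y\in\mathrm B(f)}\ \sum_{i\in V}\frac{y_i^2}{b_i}.\tag{3}$$
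When $b$ is the all-one vector, $y^*$ is the *minimum norm base*.

**Theorem 2** (Fujishige [12]). *For every $\alpha\in\mathbb R$, the set $\{i:y_i^*\le\alpha b_i\}$ is the maximal minimizer of $f-\alpha b$, and the minimum value is $-\sum_i(\alpha b_i-y_i^*)^+$.*

Let $D(f)$ be the largest number of distinct values that $f(i\mid X)$ takes for one element $i$ as $X$ runs through a chain of subsets of $V\setminus\{i\}$. Taking minors or adding a modular function does not increase $D(f)$.

Real arithmetic operations, comparisons, and draws of uniform or exponential random variables have unit cost. As in [2, 7], an evaluation costs $\mathrm{EO}\ge1$, including the reading of its argument. Each set that we query is a prefix of a list stored in a balanced search tree, with at most one element added or removed. The notation $\tilde O$ hides powers of $\log(n/(\varepsilon p))$, where $p$ is the failure probability.

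## 3 A billiard for the Lovász extension

In this section $n\ge2$, $0<\varepsilon\le1$, and $h$ is a submodular function with $h(\varnothing)=h(V)=0$ and $h\le1$. Every base $y$ of $h$ then satisfies
$$\sum_iy_i^+=\sum_iy_i^-\le1.\tag{4}$$
We solve the following *gap problem*: assuming $\min h\le-\varepsilon$, find a set $X\ne\varnothing,V$ with $h(X)\le\varepsilon$. After testing $2n$ sets, we may assume that
$$h(\{i\})>\varepsilon,\qquad h(V\setminus\{i\})>\varepsilon\qquad(\forall i\in V).\tag{5}$$

Write $\operatorname{sp}(x)=\max_ix_i-\min_ix_i$. By (2), it suffices to find $x$ with
$$\operatorname{sp}(x)\ge1/\varepsilon\quad\text{and}\quad\hat h(x)\le1,\tag{6}$$
since one of the nontrivial level sets of such a point has value at most $\varepsilon$.

We use the parameters
$$\delta=\frac1{100},\qquad\eta=\frac{\varepsilon}{100},\qquad N=\Big\lceil\frac{2n}{\eta}\ln\frac{200}{\varepsilon}\Big\rceil,\qquad\sigma=\frac1{300N},\qquad\lambda=\sigma\varepsilon .$$
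A further parameter $q\ge1$ affects only the running time.

### 3.1 Moving one element

Let $x$ have distinct coordinates and let $g_i(x)<0$. Fix all coordinates other than $x_i$. The slope of $\hat h$ at $x_i=u$ is
$$\gamma(u)=h\big(i\mid\{j\ne i:x_j>u\}\big).$$
This is a nondecreasing step function. By (5), it is less than $-\varepsilon$ below all the other coordinates and greater than $\varepsilon$ above them. Put
$$m=\min\{u:\gamma(u)\ge0\},\qquad e=\int_{x_i}^m|\gamma(u)|\,du .$$
We call $e$ the *depth* of the move. It is the amount by which $\hat h$ falls as $x_i$ rises to $m$.

Ideally we would continue past $m$ until $\hat h$ has risen by $(1+\eta)e$. Since $\gamma$ may have $n$ steps, exact integration is too expensive. We integrate a rounded slope exactly and sample the remainder.

Let $a(u)$ be $|\gamma(u)|$ rounded down to the set $\{0\}\cup\{\lambda(1+1/q)^k:k=0,1,\dots\}$, and let $r(u)=|\gamma(u)|-a(u)$. Define
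$$\omega(u)=\begin{cases}q\sigma&\text{if }a(u)>0,\\ \sigma&\text{if }a(u)=0.\end{cases}$$
Let $\Pi$ be a Poisson process on $\mathbb R$ with intensity $r/\omega$. Let $\mu$ be the random measure that has density $a$ and, in addition, an atom of mass $\omega(u)$ at each $u\in\Pi$. The mean of $\mu$ is $|\gamma(u)|\,du$, and its law does not depend on $x_i$.

---

**Procedure** MOVE$(x,i)$

1: With probability $r(x_i)/|\gamma(x_i)|$, draw $z_0$ uniformly from $(0,\omega(x_i))$. Otherwise set $z_0=0$.

2: Using a fresh independent $\Pi$, set $z=(1+\eta)\big(z_0+\mu((x_i,m))\big)$.

3: Replace $x_i$ by $x_i'=\min\{u\ge m:\mu((m,u])\ge z\}$.

---

Step 1 ensures that the move transforms volume exactly as the ideal move does. To see this, fix $\Pi$. As $u$ decreases from $m$, the value $\mu((u,m))$ increases from $0$ to $\infty$, at speed $a(u)$ and with a jump of $\omega(u)$ at each point of $\Pi$. Thus, for every measurable $\psi\ge0$,
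$$\int_{-\infty}^m a(u)\,\psi\big(\mu((u,m))\big)\,du+\sum_{u\in\Pi,\ u<m}\int_0^{\omega(u)}\psi\big(s+\mu((u,m))\big)\,ds=\int_0^\infty\psi(s)\,ds .$$
The Mecke formula [14, Theorem 4.1] states that
$$\mathbb E\sum_{u\in\Pi}G(u,\Pi)=\int\mathbb E\,G(u,\Pi\cup\{u\})\,\frac{r(u)}{\omega(u)}\,du$$
for measurable $G\ge0$. Adding a point at $u$ does not change $\mu((u,m))$. Taking expectations therefore gives
$$\int_{-\infty}^m|\gamma(u)|\;\mathbb E\,\psi\big(z_0+\mu((u,m))\big)\,du=\int_0^\infty\psi(s)\,ds,$$
where $z_0$ is drawn as in step 1 with $x_i=u$.

So steps 1 and 2 carry the measure $\gamma(u)^-du$ to the measure $dz/(1+\eta)$ on $(0,\infty)$. The part of $\Pi$ above $m$ is independent of $z$. For each value of this part, step 3 carries $dz$ to the restriction of $\mu$ to $(m,\infty)$, whose mean is $\gamma(u)^+du$. We have proved the following.

**Lemma 3.** *With the other coordinates fixed, MOVE carries the measure $g_i(x)^-\,dx_i$ to the measure $(1+\eta)^{-1}g_i(x)^+\,dx_i$.*

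Sampling does perturb the value of $\hat h$. The next lemma, proved in the appendix, bounds this perturbation and the cost of the sampling.

**Lemma 6 uses only the following estimate of it.**

**Lemma 4.** *Suppose that $\operatorname{sp}(x)<1/\varepsilon$. A move of depth $e$ changes $\hat h$ by $\eta e+\beta+\xi$, where the random variables $\beta$ and $\xi$ satisfy*
$$\beta\ge0,\qquad\mathbb E\beta\le3\sigma,\qquad\mathbb E\xi=0,\qquad\mathbb E\xi^2\le6\sigma(e+\sigma).$$
*Once the function $a$ is known, the points of $\Pi$ used by the move can be generated with $O(1+e/(q^2\sigma))$ evaluations in expectation.*

### 3.2 Choosing the next element

After the move, element $i$ has a positive slope, and we must select an element with a negative slope. Computing all of $g(x)$ would take $n$ evaluations. The following procedure, PASS$(x,i)$, takes $O(\log n)$.

List the elements as $v_1,\dots,v_n$ in decreasing order of $x$, and put $H_k=h(\{v_1,\dots,v_k\})$. Then $H_0=H_n=0$ and $g_{v_k}(x)=H_k-H_{k-1}$. If $i=v_k$, draw $\theta$ uniformly from $(H_{k-1},H_k)$.

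Fix a balanced binary tree of intervals with root $[0,n]$ and leaves $[0,1],\dots,[n-1,n]$. Give the node $[s,t]$ the sign $\mathbf 1[H_t>\theta]-\mathbf 1[H_s>\theta]$. The root has sign $0$, and the sign of an inner node is the sum of the signs of its children. Hence an inner node of sign $\pm1$ has one child of the same sign and one of sign $0$.

Start at the leaf $[k-1,k]$, which has sign $+1$, and climb as long as the parent has sign $+1$. The sibling of the node reached has sign $-1$. From that sibling, descend through children of sign $-1$ to a leaf $[l-1,l]$, and return $v_l$.

For fixed $\theta$, this is a bijection from the leaves of sign $+1$ to the leaves of sign $-1$. Its inverse is the same procedure with the signs exchanged. The leaf of an element $j$ has sign $\pm1$ for a set of values $\theta$ of length $g_j(x)^\pm$. Integrating over $\theta$ gives the following.

**Lemma 5.** *For every $j\in V$,*
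$$\sum_{i:\,g_i(x)>0}g_i(x)\,\Pr[\mathrm{PASS}(x,i)=j]=g_j(x)^- .$$

### 3.3 Growth of the spread

The algorithm alternates the two procedures.

---

**Algorithm** BILLIARD$(h,\varepsilon)$

1: Draw $x^0$ uniformly from $[0,\delta]^V$. Let $i_1$ be the element with the smallest coordinate.

2: For $k=1,2,\dots$, obtain $x^k$ by MOVE$(x^{k-1},i_k)$ and set $i_{k+1}=\mathrm{PASS}(x^k,i_k)$. Stop at the first index $k=\tau$ such that $\operatorname{sp}(x^k)\ge1/\varepsilon$ or $k=N$.

3: Return the nontrivial level set of $x^\tau$ with the smallest value of $h$.

---

For the volume argument, let the process run for all $N$ steps, and identify points that differ by a multiple of the all-one vector. Let $dx$ denote Lebesgue measure in the $n-1$ coordinates $x_j-x_{j_0}$, $j\ne j_0$. This measure does not depend on the reference element $j_0$. Define measures on pairs $(x,i)$ by
$$\nu^\pm(dx,i)=g_i(x)^\pm\,dx .$$

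By Lemma 3, applied with a reference element other than $i$, MOVE carries $\nu^-$ to $\nu^+/(1+\eta)$. By Lemma 5, PASS carries $\nu^+$ to $\nu^-$.

The point $x^0$ has density at most $\delta^{-(n-1)}$ with respect to $dx$. Also $g_{i_1}(x^0)=-h(V\setminus\{i_1\})<-\varepsilon$. By induction, the law of $(x^k,i_{k+1})$ is at most
$$\varepsilon^{-1}\delta^{-(n-1)}(1+\eta)^{-k}\,\nu^- .$$
This bound and its image under MOVE also show that, almost surely, the coordinates are distinct and the slopes have the required signs at every step.

By (4), the set $\{\operatorname{sp}(x)<1/\varepsilon\}$ has $\nu^-$-measure at most $(2/\varepsilon)^{n-1}$. Moreover, $(1+\eta)^N\ge\exp(\eta N/2)\ge(200/\varepsilon)^n$. Therefore
$$\Pr[\operatorname{sp}(x^N)<1/\varepsilon]\le\varepsilon^{-1}(200/\varepsilon)^{n-1}(200/\varepsilon)^{-n}=\frac1{200}.$$
If $\operatorname{sp}(x^\tau)<1/\varepsilon$, then $\tau=N$. Consequently,
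$$\Pr[\operatorname{sp}(x^\tau)\ge1/\varepsilon]\ge0.995.\tag{7}$$

### 3.4 The value of the Lovász extension

We now use the assumption $\min h\le-\varepsilon$. Fix a minimizer $S$ of $h$. Let $e_k$ be the depth of the $k$th move, and put
$$L=\min_ix_i^\tau,\qquad Q=\sum_{k\le\tau}e_k,\qquad W=\sum_{k\le\tau,\ i_k\notin S}\big(\hat h(x^k)-\hat h(x^{k-1})\big).$$
We first prove two inequalities that hold on every trajectory.

Fix a level $\ell\ge0$ and let $P_\ell^k=\{j:x_j^k>\ell\}$. Coordinates only increase, so the sets $P_\ell^0\subseteq\dots\subseteq P_\ell^\tau$ grow by one element at a time. When $i$ joins the current set $P$, call $h(i\mid P)$ the *charge* of $i$ at level $\ell$. By (2), the change of $\hat h$ in a move is the integral of the charges of the moving element over the levels that it crosses. The depth of the move is the integral of their negative parts.

The charges at one level are distinct coordinates of a single greedy base. By (4), their negative parts sum to at most $1$. A negative charge in move $k$ occurs only at a level below $\max_jx_j^{k-1}$, and this number is less than $L+1/\varepsilon$. Hence
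$$Q\le L+1/\varepsilon.\tag{8}$$

Next consider the elements outside $S$. For such an element, submodularity gives $h(i\mid P)\ge h(i\mid P\cup S)$. The set $P\cup S$ does not change when an element of $S$ joins $P$. So the charges of the elements outside $S$ at level $\ell$ sum to at least
$$h(P_\ell^\tau\cup S)-h(P_\ell^0\cup S).$$
For $\ell>\delta$ we have $P^0_\ell=\varnothing$, and this expression is nonnegative because $S$ is a minimizer. For $\delta<\ell<L$ it equals $h(V)-h(S)\ge\varepsilon$. For $0\le\ell\le\delta$ the charges sum to at least $-1$ by (4). Integrating over $\ell$ yields
$$W\ge\varepsilon L-2\delta.\tag{9}$$

Now write the change of $\hat h$ in move $k$ as $\eta e_k+\beta_k+\xi_k$, as in Lemma 4. The events $\{k\le\tau\}$ and $\{i_k\notin S\}$ are determined before move $k$. Also $e_k\le1/\varepsilon$ for $k\le\tau$, so all expectations below are finite. Lemma 4 gives $\mathbb EW\le\eta\,\mathbb EQ+3\sigma N$. Together with (8) and (9), this implies
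$$\varepsilon\,\mathbb EQ\le1+2\delta+\eta\,\mathbb EQ+3\sigma N .$$
Since $\eta=\varepsilon/100$ and $2\delta+3\sigma N=0.03$, we obtain
$$\mathbb EQ\le2/\varepsilon.\tag{10}$$

Finally,
$$\hat h(x^\tau)=\hat h(x^0)+\sum_{k\le\tau}(\eta e_k+\beta_k)+\sum_{k\le\tau}\xi_k .$$
The first term is at most $\delta=0.01$. The second is nonnegative, and its mean is at most $0.03$. The third is a martingale stopped at a bounded time, so
$$\mathbb E\Big(\sum_{k\le\tau}\xi_k\Big)^2\le6\sigma(\mathbb EQ+\sigma N)\le\frac{18\sigma}{\varepsilon}<10^{-4},$$
where we used $N\ge2000/\varepsilon$. Thus $\mathbb E\,\hat h(x^\tau)^+\le0.05$, and $\Pr[\hat h(x^\tau)>1]\le0.05$ by Markov's inequality. Combining this with (6) and (7), we obtain the following.

**Lemma 6.** *If $\min h\le-\varepsilon$, then BILLIARD solves the gap problem with probability at least $0.94$. It makes at most $N=O(n\varepsilon^{-1}\log(2/\varepsilon))$ moves, whose expected total depth is at most $2/\varepsilon$.*

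## 5-minute overview of what follows is omitted; we turn to applications.

## 4 Applications

We describe some consequences of the bounds proved in Section 6. None of them needs a graph representation or a decomposition into summands.

### 4.1 Exact minimization

If $f$ is integer-valued, a $\frac12$-minimizer is a minimizer. When $|f|\le M$, Theorem 10 with $\varepsilon=1/(6M)$ therefore gives $\tilde O(nM^{4/3}\,\mathrm{EO})$ time. Up to logarithmic factors, this uses fewer evaluations than [11, 15] when $M<n^{3/4}$, and fewer arithmetic operations when $M<n^{3/2}$.

If the marginal values are also bounded by $K$ in absolute value, then $D(f)\le2K+1$, and the time is $\tilde O(nKM\,\mathrm{EO})$.

### 4.2 Proximal methods

Let $\Omega$ be the Lovász extension of a submodular function $f$, and let $c>0$. The minimizer of $\frac12\|w-s\|_2^2+c\,\Omega(w)$ is the negative of the minimum norm base of $cf-s$ [4]. Theorem 11 computes it with $\ell_1$ error at most $\varepsilon(cM(f)+\|s\|_1)$ in $\tilde O(n\varepsilon^{-4/3}\,\mathrm{EO})$ time.

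### 4.3 Finding dense subsets

Let $\rho$ be a nondecreasing supermodular function with $\rho(\varnothing)=0$. The negative of the minimum norm base of $-\rho$ assigns a density to each element, and its upper level sets are densest sets of their sizes [18]. These densities sum to $\rho(V)=M(-\rho)$. Theorem 11 approximates the density vector with relative $\ell_1$ error $\varepsilon$ in $\tilde O(n\varepsilon^{-4/3}\,\mathrm{EO})$ time.

## 5 A general framework for quadratic minimization with approximate minimizers

The decomposition algorithm [12] solves (3) by splitting $V$ at a minimizer of $f-\alpha b$. Choosing $\alpha$ by bisection is also a known device [3, 13]. We need a version that tolerates approximate minimizers and keeps $M(f-\alpha b)$ comparable to $M(f)$.

### 5.1 The effect of one split

Let $y$ be the solution of (3), and let $X$ be an $s$-minimizer of $f-\alpha b$. By Theorem 2,
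$$\big(f(X)-y(X)\big)+\sum_{i\in X}(y_i-\alpha b_i)^++\sum_{i\notin X}(\alpha b_i-y_i)^+\le s,\tag{11}$$
and all three terms are nonnegative. Let $y'$ be the concatenation of the solutions of (3) for the two minors of the ordered partition $(X,V\setminus X)$.

For $t\in\mathbb R$, let $T=\{i:y_i\le tb_i\}$, the maximal minimizer of $f-tb$. The set $T_1=\{i\in X:y_i'\le tb_i\}$ minimizes $f-tb$ among the subsets of $X$. Its value is thus at most that of $T\cap T_1$, and submodularity shows that $T\cup T_1$ is a minimizer. Hence $T_1\subseteq T$.

Similarly, $T_2=X\cup\{i\notin X:y_i'\le tb_i\}$ is the maximal minimizer among the supersets of $X$. Submodularity shows that $T\cup T_2$ is another such minimizer, so $T\subseteq T_2$.

As $t$ is arbitrary, $y'\ge y$ on $X$ and $y'\le y$ outside $X$. The total difference on each side is $f(X)-y(X)$, which gives the following.

**Lemma 7.** $\|y'-y\|_1=2\big(f(X)-y(X)\big)\le2s$.

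### 5.2 The decomposition algorithm

Let $b_{\min}=\min_ib_i$ and $\kappa=b(V)/b_{\min}$. Put
$$d=\lceil\log_2(28\kappa/\varepsilon)\rceil+\lceil\log_2\kappa\rceil,\qquad\varepsilon'=\frac{\varepsilon}{8d}.$$
We maintain an ordered partition in which each block carries a pair of numbers $(l,r)$. We allow $l>r$. Initially the only block is $V$, with the pair $(-\hat M/b_{\min},\hat M/b_{\min})$, where $\hat M$ comes from Lemma 1.

Write $M_A=M(f^A)$, and let $\hat M_A$ be its estimate from Lemma 1. A block $A$ is *finished* if $\hat M_A=0$ or $r-l\le\varepsilon\hat M/(14\,b(V))$. We perform $d$ rounds, and in each round we apply the following procedure to every unfinished block.

---

**Procedure** SPLIT$(A,l,r)$

1: Let $c=(l+r)/2$ and $u=4\hat M_A/b(A)$. Let $\alpha$ be the point of $[-u,u]$ nearest to $c$.

2: Find an $\varepsilon'M_A$-minimizer $X$ of $f^A-\alpha b$. Replace $A$ by $X$ followed by $A\setminus X$, and discard empty blocks.

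3: Give $X$ the pair $(l,\alpha)$ if $\alpha\le c$, and $(l,r)$ otherwise. Give $A\setminus X$ the pair $(\alpha,r)$ if $\alpha\ge c$, and $(l,r)$ otherwise.

---

At the end we output $\tilde y_i=0$ on blocks with $\hat M_A=0$, and $\tilde y_i=lb_i$ on the other blocks. Since $M(f^A-\alpha b)\le M_A+4\hat M_A\le29M_A$, relative accuracy $\varepsilon'/29$ suffices in step 2.

We first check that $d$ rounds are enough. If a new block receives a new pair, then $r-l$ is at least halved. Suppose instead that $A\setminus X$ keeps the old pair, so that $\alpha=u<c$. Applying (11) to $f^A$ and its solution $y$ gives
$$u\,b(A\setminus X)\le y(A\setminus X)+\varepsilon'M_A\le2M_A .$$
Thus $b(A\setminus X)\le b(A)/2$. In the same way, $b(X)\le b(A)/2$ if $X$ keeps the old pair. Along a sequence of nested blocks, the weight can be halved at most $\log_2\kappa$ times, and $\lceil\log_2(28\kappa/\varepsilon)\rceil$ halvings of $r-l$ finish the block. So all blocks are finished after $d$ rounds.

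To bound the error, let $y$ be the concatenation of the solutions for the current minors. Define
$$\Phi=\sum_{i\in V}\big[(l_ib_i-y_i)^++(y_i-r_ib_i)^+\big],$$
where $(l_i,r_i)$ is the pair of the block containing $i$. Initially $y=y^*$ and $\Phi=0$. Each summand is $1$-Lipschitz in $y_i$.

In a split, changing the pairs increases $\Phi$ by at most the two sums in (11). Changing $y$ increases it by at most twice the first term of (11), by Lemma 7. Hence the split increases $\Phi$ by at most $2\varepsilon'M_A$, and it moves $y$ by at most the same amount in the $\ell_1$ norm.

By (1), after $d$ rounds both $\Phi$ and $\|y-y^*\|_1$ are at most $2d\varepsilon'M(f)=\varepsilon M(f)/4$. Since every block is finished,
$$\|\tilde y-y\|_1\le\Phi+\varepsilon\hat M/14\le\Phi+\varepsilon M(f)/2 .$$
We arrive at the following reduction.

**Lemma 8.** *A vector $\tilde y$ with $\|\tilde y-y^*\|_1\le\varepsilon M(f)$ can be found in $d=O(\log(2\kappa/\varepsilon))$ rounds. Each round uses $O(n)$ evaluations and minimizes, to relative accuracy $\varepsilon/(232d)$, functions of the form $f^A-\alpha b$ on disjoint ground sets.*

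## 6 Efficient algorithms for general submodular functions

We first bound the cost of BILLIARD. Store the elements in a balanced search tree ordered by $x$. A move deletes one element and inserts it again.

Because $\gamma$ is monotone and $|\gamma|\le1$, the function $a$ has
$$O\big(\min\{D(h),\ q\log(2/\lambda)\}\big)$$
constant pieces, and $\log(2/\lambda)=O(\log(n/\varepsilon))$. The point $m$ and the endpoints of the pieces are coordinates of other elements. Each is found by binary search with $O(\log n)$ evaluations.

By Lemmas 4 and 6, if $\min h\le-\varepsilon$, the expected number of evaluations spent on all the Poisson processes is
$$O\Big(N+\frac1{\varepsilon q^2\sigma}\Big)=O\Big(N+\frac N{\varepsilon q^2}\Big).$$
PASS uses $O(\log n)$ evaluations per move. The expected total is therefore
$$O\Big(N\Big(\min\{D(h),\,q\log(n/\varepsilon)\}\log n+\frac1{\varepsilon q^2}\Big)\Big).\tag{12}$$
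Each evaluation is accompanied by $\tilde O(1)$ other operations, for searching the tree and for rounding.

The choice $q=\varepsilon^{-1/3}$ makes (12) equal to $O(n\varepsilon^{-4/3}\log^3(n/\varepsilon))$. The choice $q=\varepsilon^{-1/2}$ makes it $\tilde O(nD(h)/\varepsilon)$. We abort a run that exceeds ten times the relevant bound. By Markov's inequality, this lowers the success probability by at most $0.1$.

**Lemma 9.** *The gap problem can be solved with probability at least $0.8$ in $\tilde O(n\varepsilon^{-4/3}\,\mathrm{EO})$ time. Given $D\ge D(h)$, it can also be solved with this probability in $\tilde O(nD\varepsilon^{-1}\,\mathrm{EO})$ time. The time bounds hold whether or not $\min h\le-\varepsilon$.*

Now let $f$ be an arbitrary submodular function. The cases $n=1$ and $\hat M=0$ are trivial. Otherwise divide $f$ by $\hat M$. Then $|f|\le1$, and it suffices to find an $(\varepsilon/7)$-minimizer.

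We keep the best set found so far, its value $\theta_1$, and a lower bound $\theta_0\le\min f$. Initially $\theta_1=\min\{0,f(V)\}$ and $\theta_0=-1$. While $\Delta=\theta_1-\theta_0>\varepsilon/7$, put $\theta=(\theta_0+\theta_1)/2$ and define
$$h(X)=\begin{cases}0&\text{if }X=\varnothing\text{ or }X=V,\\ (f(X)-\theta)/2&\text{otherwise.}\end{cases}$$
This function is obtained from $(f-\theta)/2$ by lowering the values at $\varnothing$ and $V$. In the submodular inequality for two incomparable sets, these values can occur only on the smaller side. So $h$ is submodular. Moreover, $h\le1$ and $D(h)\le D(f)+2$.

Apply Lemma 9 with accuracy $\Delta/8$, and repeat it $\tilde O(1)$ times.

- If a nontrivial set $X$ with $h(X)\le\Delta/8$ is found, then $f(X)\le\theta+\Delta/4$, and $X$ becomes the best set.
- Otherwise set $\theta_0=\theta-\Delta/4$. If this is not a valid lower bound, then $\min h\le-\Delta/8$ and every repetition has failed.

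In both cases $\Delta$ falls to at most $3\Delta/4$. There are thus $O(\log(2/\varepsilon))$ rounds, and a union bound over them gives the main result.

**Theorem 10.** *Let $f:2^V\to\mathbb R$ be a submodular function with $f(\varnothing)=0$, given by an evaluation oracle, and let $0<\varepsilon\le1$. With probability at least $1-p$, a set $X$ with*
$$f(X)\le\min f+\varepsilon M(f)$$
*can be found in $\tilde O(n\varepsilon^{-4/3}\,\mathrm{EO})$ time. Given $D\ge D(f)$, such a set can also be found in $\tilde O(nD\varepsilon^{-1}\,\mathrm{EO})$ time.*

Finally, we use Theorem 10 for the calls in Lemma 8. There are at most $nd$ calls, and we give each the failure probability $p/(nd)$. The ground sets in one round have total size at most $n$.

**Theorem 11.** *Let $f$ and $\varepsilon$ be as in Theorem 10, let $b$ be a positive vector, and let $y^*$ be the solution of problem (3). With probability at least $1-p$, a vector $\tilde y$ with*
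$$\|\tilde y-y^*\|_1\le\varepsilon M(f)$$
*can be found in $\tilde O(n\varepsilon^{-4/3}\,\mathrm{EO})$ time, or in $\tilde O(nD\varepsilon^{-1}\,\mathrm{EO})$ time given $D\ge D(f)$. Here $\tilde O$ also hides powers of $\log(b(V)/b_{\min})$.*

## 7 Concluding remarks

Evaluations alone suffice to beat the $\varepsilon^{-2}$ rate, with nearly linear dependence on $n$, both for submodular minimization and for quadratic minimization over a base polyhedron. The results are theoretical, and we have not tested the algorithm experimentally.

Two questions remain. The billiard makes only $\tilde O(n/\varepsilon)$ moves, and the extra factor $\varepsilon^{-1/3}$ comes entirely from integrating a monotone step function. We do not know whether this factor can be removed for every submodular function. We also do not know whether the billiard can be combined with contraction of elements to give a running time logarithmic in $1/\varepsilon$.

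## Appendix: The error of one move

We prove Lemma 4. Put $\bar r(u)=a(u)/q$ where $a(u)>0$, and $\bar r(u)=\lambda$ where $a(u)=0$. Then $r\le\bar r$. By (5) and $\lambda\le\varepsilon$, the set $\{u:a(u)=0\}$ lies between the smallest and largest coordinates of $x$. Its length is therefore less than $1/\varepsilon$. Since $\lambda/\varepsilon=\sigma$, every interval $I$ satisfies
$$\int_I\omega r\le\sigma\Big(\int_Ia+\sigma\Big),\qquad\int_I\frac{\bar r}{\omega}\le\frac1{q^2\sigma}\int_Ia+1.\tag{13}$$

**The part below $m$.** If $a(x_i)>0$, then $z_0$ is nonzero with probability at most $1/q$ and is at most $q\sigma$. Otherwise $z_0\le\sigma$. As a nonzero $z_0$ is uniform, $\mathbb Ez_0\le\sigma/2$ in both cases.

Write $\mu((x_i,m))=e+\xi_1$. Then $\mathbb E\xi_1=0$, and (13) gives
$$\mathbb E\xi_1^2=\int_{x_i}^m\omega r\le\sigma(e+\sigma).$$
Since $\eta\le1$, it follows that $\mathbb Ez\le2e+\sigma$.

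**The part above $m$.** Condition on $z_0$ and on the part of $\Pi$ below $m$. This fixes $z$. The process
$$u\mapsto\mu((m,u])-\int_m^u\gamma$$
is a martingale with predictable quadratic variation $\int_m^u\omega r$. The point $x_i'$ is a stopping time for it. This stopping time is bounded, because $a$ is a positive constant above all the other coordinates.

Let $\xi_2$ be the value of the martingale at $x_i'$. We have $\int_m^{x_i'}a\le z$. By optional stopping and (13), $\xi_2$ has conditional mean $0$ and conditional second moment at most $\sigma(z+\sigma)$.

Let $\zeta=\mu((m,x_i'])-z\ge0$ be the overshoot. It is nonzero only if $x_i'\in\Pi$, and it is at most $\omega(x_i')$. If it is nonzero and $a(x_i')>0$, then $x_i'$ is a point of $\Pi$ in the set
$$J=\{u>m:\ a(u)>0,\ \ z-q\sigma\le\mu((m,u))\le z\}.$$
Always $\int_Ja\le q\sigma$. Whether $u\in J$ depends only on the points of $\Pi$ below $u$. By the Mecke formula, the expected number of points of $\Pi$ in $J$ is
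$$\mathbb E\int_J\frac r\omega\le\mathbb E\int_J\frac a{q^2\sigma}\le\frac1q .$$
Therefore $\mathbb E\zeta\le q\sigma/q+\sigma=2\sigma$.

**The total change.** The move changes $\hat h$ by
$$\int_m^{x_i'}\gamma-e=z+\zeta-\xi_2-e=\eta e+\beta+\xi,$$
where $\beta=(1+\eta)z_0+\zeta$ and $\xi=(1+\eta)\xi_1-\xi_2$. The estimates above give $\beta\ge0$, $\mathbb E\beta\le3\sigma$ and $\mathbb E\xi=0$. Since $\xi_2$ has conditional mean zero,
$$\mathbb E\xi^2\le4\sigma(e+\sigma)+\sigma(\mathbb Ez+\sigma)\le6\sigma(e+\sigma).$$

**The cost.** Generate candidate points upward from $x_i$ with the known piecewise constant intensity $\bar r/\omega$. Keep a candidate $u$ with probability $r(u)/\bar r(u)$, which takes two evaluations. The kept points form $\Pi$, and generation stops at $x_i'$. By (13) and optional stopping, the expected number of candidates is at most
$$\frac{e+\mathbb Ez}{q^2\sigma}+2\le\frac{3e}{q^2\sigma}+3 .$$
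This completes the proof. ∎
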